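# A Short Proof of the Optimal Scalar Quantization Formulas for Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the high-rate formulas of Cabral Farias and Brossier for the Fisher information of quantized measurements. We show that, after one change of variable, the information lost in each quantization interval is the squared error of a uniform source, up to an explicit error term. This inequality uses only the mean value theorem and holds for every quantizer. The asymptotic loss for a given interval density, the loss of the proposed thresholds and the matching bound over all thresholds each follow from it in a few lines. The same computation covers the generalized Gaussian and Student-t distributions, whose supports are unbounded.

**Index Terms:** Parameter estimation, quantization, Fisher information.

## I. Introduction

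A sensor that reports to a fusion center over a rate-limited link has to quantize what it measures. When the network is used to estimate a parameter, the natural cost of this operation is the loss of Fisher information (FI).

High-rate uniform quantization for inference is studied in [2], and non-uniform quantization for a random parameter in [3]. A deterministic parameter is considered in [1]. The main result there is that the loss decreases as the inverse square of the number of intervals, with a constant given by an integral of the interval density, and that an explicit density minimizes this constant. The derivation expands the measurement density and the two score functions to second order in each interval.

The loss is the error made in approximating the score by a step function, so this result has older relatives. For measurement reconstruction, the corresponding formulas are those of Bennett [4] and of Panter and Dite [5], with rigorous versions in [6], [7]. For grouped data, see [8], [9]. After the probability integral transform, the optimal constant is the piecewise constant case of a theorem of Barrow and Smith [10].

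The closest recent derivations concern quantization for computing a function. In [11], the function is replaced by a piecewise linear one, the optimization is over companders, and intervals where the function is constant are analyzed separately. The simplified treatment in [12] uses Taylor's theorem under an integrability condition that excludes the optimal density when the derivative of the function has a simple zero. Achievability and a converse for a weighted squared error are given in [13], for strictly positive weights.

This work offers a shorter way to these known formulas. Instead of approximating the score and the density separately, we compare each interval directly with an interval of a uniform source. The resulting inequality (7), which we have not found in the literature, replaces both the expansions and the separate study of the points where the score is flat. The other ingredients are classical: the projection property of the score [1], [3], companding [4], equidistribution of thresholds [5], [14], and the use of auxiliary points in a converse [15]. No result of these works is assumed.

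The complete proof is in Sec. II. In Sec. III, we apply it to the unbounded distributions for which the formulas are used without proof in [1].

## II. Asymptotic Approximation

We consider a scalar parameter $x$ and a measurement with density $f(y;x)$. As in [1], $f$ is positive and smooth in $(y,x)$ on a bounded support $[a,b]$ that does not depend on $x$. Two continuous derivatives are enough. We fix $x$, omit it from the notation, and use a prime for differentiation in $y$. The score is $S=\partial_x\log f$.

A quantizer with $N=2^{N_B}$ intervals has thresholds $a=\tau_0<\dots<\tau_N=b$. (The proof in this section works for any integer $N$.) The interval $q_i=[\tau_{i-1},\tau_i]$ has length $\Delta_i$ and probability $p_i$, and its endpoints have probability zero. The FI for a continuous and for a quantized measurement are

$$
I_c=\int_a^b S^2f\,dy,\qquad I_q=\sum_{i=1}^N(\partial_x\log p_i)^2\,p_i. \tag{1}
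$$

Two questions are to be answered as $N\to\infty$:

i) How does $I_q$ behave for a given interval density?

ii) Which thresholds are best, and how much information do they retain?

The answers, (10) and (11)–(15) below, form the main result of [1], where they are numbered (17) and (19)–(21).

Since $\partial_xp_i=\int_{q_i}Sf\,dy$, the quantized score $\partial_x\log p_i$ is the conditional mean of $S$ on $q_i$. A mean minimizes the squared error, and the continuous function $S$ takes its mean value at some point of $q_i$. The loss is therefore

$$
L=I_c-I_q=\sum_{i=1}^N L_i,\qquad L_i=\min_{m\in q_i}\int_{q_i}[S(y)-S(m)]^2f(y)\,dy. \tag{2}
$$

The minimum is unchanged if $S(m)$ is replaced by an arbitrary constant, so adding thresholds cannot increase $L$. If $S$ is constant there is no loss, and we leave this case aside.

### Change of variable

Using the real cube root, define

$$
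\rho=\left(\frac{S'}{f}\right)^{1/3},\qquad g=\rho^2f=|S'|^{2/3}f^{1/3},\qquad G(y)=\int_a^y g. \tag{3}
$$

These functions are continuous, and $S'=\rho g$. We write $A=G(b)>0$ and call $D_i=G(\tau_i)-G(\tau_{i-1})$ the compressed length of $q_i$. The compressed lengths sum to $A$.

All errors will be expressed through the nondecreasing function

$$
\omega(t)=\max\left\{|\rho^2(y)-\rho^2(z)|\;:\;|G(y)-G(z)|\le t\right\}. \tag{4}
$$

It tends to zero with $t$. Otherwise, compactness would give two points with $G(y)=G(z)$ and $\rho^2(y)\ne\rho^2(z)$, whereas $G(y)=G(z)$ forces $\rho=0$ on the whole segment joining them.

### Expression for the loss $L$

Let $y,m\in q_i$. As $g\ge0$, the mean value theorem for integrals gives a point $\xi$ between them such that

$$
S(y)-S(m)=\int_m^y\rho g=\rho(\xi)\,[G(y)-G(m)]. \tag{5}
$$

Squaring and using $g=\rho^2f$, we get

$$
\Big|\,[S(y)-S(m)]^2f(y)-[G(y)-G(m)]^2g(y)\Big|
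=|\rho^2(\xi)-\rho^2(y)|\,[G(y)-G(m)]^2f(y)
\le\omega(D_i)D_i^2f(y). \tag{6}
$$

Now integrate over $y\in q_i$ and minimize each of the two terms over $m$. The first gives $L_i$. With $u=G(y)$, the second becomes the integral of $[u-G(m)]^2$ over an interval of length $D_i$, whose minimum is $D_i^3/12$. The minima of two functions differ by no more than the largest difference between the functions, so

$$
\boxed{\;\left|L_i-\frac{D_i^3}{12}\right|\le\omega(D_i)\,D_i^2\,p_i.\;} \tag{7}
$$

Since the $p_i$ sum to one, every quantizer satisfies

$$
\left|L-\frac1{12}\sum_iD_i^3\right|\le\omega(D)\,D^2,\qquad D=\max_iD_i. \tag{8}
$$

### Approximation of the FI $I_q$

Suppose that $\max_i\Delta_i\to0$. Uniformly in $i$ and in $y\in q_i$, we have $D_i=[g(y)+o(1)]\Delta_i$ and $p_i=O(\Delta_i)$. Hence (7) reads $12L_i=[g^3(y)+o(1)]\Delta_i^3$, where $g^3=(S')^2f$.

As in [1], set $\lambda_N(y)=1/(N\Delta_i)$ for $y\in q_i$. Then $N^2\Delta_i^3=\int_{q_i}\lambda_N^{-2}\,dy$, and summing over $i$ gives

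$$
N^2L=\frac1{12}\int_a^b\frac{(S')^2f+o(1)}{\lambda_N^2}\,dy, \tag{9}
$$

with $o(1)$ uniform in $y$. We say that the quantizers have interval density $\lambda$ if $1/\lambda_N\to1/\lambda$ in $L^2[a,b]$. In that case (9) answers the first question:

$$
\boxed{\;\lim_{N\to\infty}N^2(I_c-I_q)=\frac1{12}\int_a^b\frac{(S')^2f}{\lambda^2}\,dy.\;} \tag{10}
$$

Note that:

- The convergence of $\lambda_N$ is left implicit in [1]. Our condition holds whenever $\Delta_i=O(1/N)$ uniformly and $\lambda_N\to\lambda$ almost everywhere. In particular, it holds when the thresholds are the $i/N$ quantiles of a continuous positive density $\lambda$.
- Without any such condition, (9) gives $L=O(\max_i\Delta_i^2)$, so $I_q\to I_c$.

### Optimal interval density $\lambda^\star$ and maximum FI $I_q^\star$

For any probability density $\lambda$, with the convention $0/0=0$, Hölder's inequality gives $\int g^3/\lambda^2\ge(\int g)^3=A^3$. Equality holds only when $\lambda$ is almost everywhere equal to

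$$
\boxed{\;\lambda^\star=\frac gA=\frac{|S'|^{2/3}f^{1/3}}{\int_a^b|S'|^{2/3}f^{1/3}\,dy}.\;} \tag{11}
$$

The corresponding thresholds are its quantiles, that is, any solutions of

$$
G(\tau_i^\star)=\frac{iA}{N},\qquad 0<i<N. \tag{12}
$$

For these thresholds every $D_i$ equals $A/N$, so (8) becomes

$$
\left|N^2L-\frac{A^3}{12}\right|\le A^2\,\omega(A/N)\longrightarrow0. \tag{13}
$$

It remains to see that no other thresholds do better. Take any quantizer with $N$ intervals and add to it the thresholds (12) designed for $M$ intervals. The loss does not increase. There are now at most $N+M$ intervals, each of compressed length at most $A/M$. By convexity, the cubes of these lengths sum to at least $A^3/(N+M)^2$. Thus (8) shows that the original quantizer satisfies

$$
L\ge\frac{A^3}{12(N+M)^2}-\frac{A^2}{M^2}\,\omega(A/M). \tag{14}
$$

With $M=\lceil\varepsilon N\rceil$, the right side multiplied by $N^2$ tends to $A^3/[12(1+\varepsilon)^2]$, and $\varepsilon>0$ is arbitrary. Together with (13), this answers the second question. The supremum of the FI over all choices of thresholds is

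$$
\boxed{\;I_q^\star=I_c-\frac{2^{-2N_B}}{12}\left[\int_a^b|S'|^{2/3}f^{1/3}\,dy\right]^3+o\!\left(2^{-2N_B}\right),\;} \tag{15}
$$

and the thresholds (12) attain it to the same order. This completes the proof.

*Remark:* The usual method freezes $S'$ and $f$ on each interval, by Taylor's formula or by the mean value theorem, and leaves an error $o(\Delta_i^3)$. This is enough for (10), but not for the optimal thresholds. At a simple zero of $S'$, they produce an interval of length of order $N^{-3/5}$, for which $N^2\Delta_i^3$ is unbounded, so a further argument is needed. Such zeros already occur in the Cauchy location problem. The error in (7) is measured in compressed length, which is $A/N$ for every interval of the optimal design. This is why (13) is a substitution, whatever the zeros of $S'$.

## III. Application of the Results

The formulas are applied in [1] to location and scale estimation for two families:

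- generalized Gaussian distributions (GGD), with $f\propto\exp(-|y|^\beta)$;
- Student-t distributions (STD), with $f\propto(1+y^2/\beta)^{-(\beta+1)/2}$.

Here $\beta>0$, and we have normalized the true location to $0$ and the true scale to $1$. These supports are unbounded, so they fall outside the theorem. We show that (15), and its attainment by (12), still hold. Integrals now extend over the real line.

The quantized score is still the conditional mean of $S$. Indeed, $\partial_xf$ equals $-f'$ for location and $-(yf)'$ for scale, and both $f$ and $yf$ vanish at infinity. In the four cases below, $I_c$ and $A$ are finite, $g$ is even and $G$ is strictly increasing. Moreover, $\rho$ is continuous away from $0$, and $\rho^2$ is monotone on each side of $0$ and near $\pm\infty$.

Let $J=\{\eta\le|y|\le1/\eta\}$, with $\eta$ so small that $\rho^2$ is monotone on the four remaining pieces of $\mathbb R\setminus\{0\}$. Let $A_J=\int_Jg$.

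Given any quantizer, add the four endpoints of $J$ to its thresholds and discard the intervals outside $J$. The proof of (14) applies on $J$ and gives $\liminf 12N^2L\ge A_J^3$, uniformly over quantizers.

Consider now the thresholds (12). For large $N$, the intervals meeting $J$ lie in a fixed compact set avoiding $0$. By (7), they contribute at most $A^3+o(1)$ to $12N^2L$.

Since $N$ is even, $0$ is a threshold, so $\rho^2$ is monotone on every other interval. Take $m$ at the end where $\rho^2$ is smaller. If this end is $0$ or infinite, $S$ has a finite limit there, because $S'=\rho g$ is integrable near it. Integrating $S'=\rho g$ gives $|S(y)-S(m)|\le|\rho(y)|\,|G(y)-G(m)|$, and hence

$$
L_i\le\int_{q_i}[G(y)-G(m)]^2g(y)\,dy=\frac{D_i^3}{3}=\frac{A^2}{3N^2}\,D_i. \tag{16}
$$

Thus $\limsup 12N^2L\le A^3+4A^2(A-A_J)$. Letting $\eta\to0$ in the two bounds proves the claim.

### A. Location parameter estimation

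For the GGD, with $\beta>1$ as in [1],

$$
|\rho|^3\propto|y|^{\beta-2}e^{|y|^\beta},\qquad g\propto|y|^{(2\beta-4)/3}e^{-|y|^\beta/3}.
$$

For the STD,

$$
|\rho|^3\propto\left|1-\frac{y^2}{\beta}\right|\left(1+\frac{y^2}{\beta}\right)^{(\beta-3)/2},\qquad g=O\!\left(|y|^{-(\beta+5)/3}\right)\ \text{at infinity}.
$$

In both cases $g$ is integrable. On $y>0$, the logarithmic derivative of $|\rho|^3$ is either of the form $(c+\beta y^\beta)/y$ or a rational function. It changes sign finitely often, which gives the required monotonicity.

The constant $A^3/12$ equals $\pi\sqrt3$ for the Gaussian distribution and $B(\tfrac12,\tfrac56)^3/(3\pi)$ for the Cauchy distribution, where $B$ is the Beta function. These are the values found in [1].

### B. Scale parameter estimation

For the GGD,

$$
|\rho|^3\propto|y|^{\beta-1}e^{|y|^\beta},\qquad g\propto|y|^{(2\beta-2)/3}e^{-|y|^\beta/3}.
$$

For the STD,

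$$
|\rho|^3\propto|y|\left(1+\frac{y^2}{\beta}\right)^{(\beta-3)/2},\qquad g=O\!\left(|y|^{-(\beta+7)/3}\right)\ \text{at infinity}.
$$

Integrability and monotonicity follow as before, for every $\beta>0$.

## IV. Conclusions

We derived the high-rate formulas of [1] from one non-asymptotic inequality. In the variable $G$, the loss of FI is the distortion of a uniform source up to the error in (7). The optimal design then amounts to minimizing a sum of cubes with a fixed total, which equal compressed lengths achieve.

The proof uses only the continuity of the density and of the derivative of the score. It shows that the proposed thresholds are asymptotically optimal among all thresholds, and it extends to the unbounded distributions considered in [1].

Vector parameters are a possible extension. For them, (5) has no direct counterpart, since a single intermediate point need not serve all the components of the score.
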